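# Randomized Design of Uncertain Systems with Limited Memory: Sample Complexity of Sequential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many samples are needed to solve an uncertain convex program in $d$ variables, with accuracy $\eta$ and confidence $\delta$, when only a few samples can be stored. The scenario approach stores a number of samples of order $d/\eta$ and has sample complexity of order $(d+\ln\frac1\delta)/\eta$. The first contribution is a sequential algorithm which stores $O(d^2\ln^2(d/\eta))$ samples and draws $O((d^2+\ln\frac1\delta)/\eta)$ in expectation. It requires no bound on the conditioning of the problem, and its cost never exceeds the robust optimum. The second contribution is a matching lower bound: every algorithm that stores less than a small constant times $d/\eta$ samples has to draw $\Omega((d^2+\ln\frac1\delta)/\eta)$ of them, even with unlimited computation and an arbitrary fixed number of auxiliary bits per sample. The sample complexity therefore passes from quadratic to linear in $d$ only when the memory is large enough to hold a constant fraction of the scenario program. For $\eta\le 1/d$, the quadratic bound also holds for every method that updates its design only on violated samples, regardless of memory, already when each sample is a single linear inequality.

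## 1 Introduction

Randomized methods replace the infinitely many constraints of a robust design problem with constraints drawn at random. They return a design whose probability of violation is at most $\eta$, with confidence $1-\delta$. Two families of such methods have been developed, and both are studied by Alamo, Tempo, Luque and Ramirez [1].

Non-sequential methods collect all the samples in a single optimization problem. For convex problems in $d$ variables this is the scenario approach [7], [9], whose sample complexity is of order $(d+\ln\frac1\delta)/\eta$; see [1] for explicit constants and [6] for recent developments. This bound is universal, in the sense that it involves no property of the problem other than convexity. However, about $d/\eta$ constraints have to be held at the same time.

Sequential methods alternate between updating a candidate design and validating it on fresh samples, most of which are then forgotten. They include gradient [21], ellipsoid [20] and cutting plane [8] iterations, and are unified in [1] under the name of Sequential Probabilistic Validation (SPV). They need little memory, but their convergence bounds depend on the radius of a ball contained in the robust feasible set. Other sequential schemes, such as [11] and the one in the numerical example of [1], avoid this dependence by letting the sampled program grow.

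This leaves a basic question open. Can an algorithm with small memory attain the universal sample complexity of the scenario approach and, if not, what is the loss? We show that the dimension term is multiplied by a factor of exact order $d$.

The first contribution is an SPV algorithm whose memory is polylogarithmic in $1/\eta$. Its candidate generator reproduces in distribution the solution of a large scenario program, which is never formed. The reweighting of violated constraints is due to Clarkson [13], and weighting a stream by rejection goes back to boosting [22]. The additional ingredient is a retention rule under which fresh samples behave exactly as repeated readings of one fixed multisample.

The second and main contribution is the lower bound. We place about $d/2$ chains of implications, each of length about $d/2$, in the same $d$ variables at nested scales. A probabilistic solution has to satisfy at least one whole chain, and a link cannot be recognized before the preceding ones have been found. Each chain is a pointer-chasing problem in the sense of [19]. To cover arbitrary algorithms, we use the Cauchy–Schwarz method of multiparty communication complexity [4], in the weighted form of Green and Tao [15]. To our knowledge, no lower bound quadratic in $d$ was known for this problem.

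The paper is organized as follows. Section 2 formulates the problem and states the main result. The algorithm is analyzed in Section 3. Section 4 constructs the nested constraints, which are used for the lower bounds in Sections 5 and 6. Section 7 compares the results with the literature, and Section 8 concludes. Auxiliary proofs are given in the appendix.

## 2 Problem Statement

We use the notation of [1], writing $d$ for the number of design parameters. A *problem* consists of a design set $\Theta\subset\mathbb R^d$, a cost $J$, a sample space $\mathcal W$ and a measurable function $g:\Theta\times\mathcal W\to\{0,1\}$. We say that $\theta$ violates $w$ if $g(\theta,w)=1$. Samples $w^{(1)},w^{(2)},\ldots$ are drawn independently from an unknown measure $\Pr_{\mathcal W}$, and the probability of violation is
$$E(\theta):=\Pr\nolimits_{\mathcal W}\{g(\theta,w)=1\}.$$

**Assumption 1 [convexity].** The set $\Theta$ is compact and convex, $J$ is continuous and convex, and $\{\theta\in\Theta:g(\theta,w)=0\}$ is closed and convex for every $w$.

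The measure $\Pr_{\mathcal W}$ is *admissible* if some design has $E(\theta)=0$. In this case, $J^*:=\inf\{J(\theta):E(\theta)=0\}$ is the robust optimum. As is customary, solutions of sampled programs are assumed to be measurable functions of the samples.

**Definition 1 [valid algorithm].** An algorithm is valid for a problem if, for every admissible measure, it stops almost surely and returns a design $\hat\theta$ which satisfies $E(\hat\theta)\le\eta$ and $J(\hat\theta)\le J^*$ with probability at least $1-\delta$. Its *sample complexity* is the supremum, over admissible measures, of the expected number of samples drawn.

**Definition 2 [memory].** An algorithm with memory $(s,b)$ operates as follows. At step $t$ it has access to a *window*, formed by $w^{(t)}$ and at most $s$ stored samples. It appends $b$ bits to a record and chooses at most $s$ samples of the window to store, or else it stops and returns a design. These actions are arbitrary measurable functions of the window, of $t$, of the whole record, of all earlier storage decisions and of a random seed.

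Thus every sample may be inspected completely and computation is free. The only restriction is that a discarded sample is lost, except for what has been written in the record. Counting memory in stored examples is classical in learning theory [2], [14].

We denote by $N^*(s,b)$ the supremum, over problems in $d$ variables satisfying Assumption 1, of the least sample complexity of a valid algorithm with memory $(s,b)$. The algorithm may depend on the problem. We now state the main result.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $\eta,\delta\in(0,\frac18]$, $b\ge1$ and $L=\lceil\log_2(16d/\eta)\rceil$.

(i) If $s\ge16d/\eta$, then
$$\frac c\eta\Big(d+\ln\frac1\delta\Big)\le N^*(s,b)\le\frac C\eta\Big(d+\ln\frac1\delta\Big).$$

(ii) If $s\ge384\,d^2L^2$, then
$$N^*(s,b)\le\frac C\eta\Big(d^2+\ln\frac1\delta\Big).$$

(iii) If $s+1\le2^{-16}d/\eta$, then
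$$N^*(s,b)\ge\frac c\eta\Big(d^2+\ln\frac1\delta\Big).$$

In particular, the order of the sample complexity is the same for all memories between order $d^2L^2$ and a small multiple of $d/\eta$. The upper bounds are proved in Theorem 2. The lower bounds follow from Theorem 4 and from the elementary Property 4 in the appendix.

## 3 A sequential algorithm with limited memory

In this section, the measure is admissible, so that every finite collection $S$ of samples is feasible almost surely. We order the designs lexicographically by $(J(\theta),\theta_1,\ldots,\theta_d)$, and denote by $\theta(S)$ the least design that violates no element of $S$. Clearly $J(\theta(S))\le J^*$ almost surely. We first recall some standard facts [7], [13].

**Property 1.** Every feasible finite collection $S$ contains a *basis*, that is, a subcollection $H$ with $|H|\le d$ and $\theta(H)=\theta(S)$. If $S'\subset S$ and $\theta(S')\ne\theta(S)$, then $\theta(S')$ violates an element of $H$. If $S$ consists of $k$ independent samples, then $\mathbb E\,E(\theta(S))\le d/(k+1)$.

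**Proof:** The designs strictly smaller than $\theta(S)$ form a convex set $D$, which does not meet the intersection of the constraints. By Helly's theorem, some $d+1$ or fewer of these sets have empty intersection. One of them is $D$, because $S$ is feasible, and the others form a basis.

If $\theta(S')$ violates no element of $H$, then $\theta(H)\preceq\theta(S')\preceq\theta(S)$, which gives the second claim.

Finally, among $k+1$ samples, one that is violated by the solution of the other $k$ belongs to every basis. There are at most $d$ such samples, and the last claim follows by exchangeability. ∎

### 3.1 The candidate generator

Given $N\ge4$ and a positive integer $T$, define $L=\lceil\log_2N\rceil$ and
$$\pi_\ell:=\frac1L\min\Big\{1,\frac{2^\ell}{N}\Big\},\qquad \ell=0,1,\ldots$$
Starting from $S_1=\emptyset$, the generator performs the following round for $t=1,\ldots,T$.

(i) Compute $\theta_t=\theta(S_t)$.

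(ii) Draw, one at a time, a Poisson number of fresh samples with mean $N/L$.

(iii) Discard each sample $w$ that $\theta_t$ does not violate. Otherwise, compute $\ell=\ell_t(w):=\sum_{k<t}g(\theta_k,w)$ and retain $w$ with probability
$$L\pi_\ell\prod_{i<\ell}(1-\pi_i).\tag{1}$$

(iv) Form $S_{t+1}$ by adding the retained samples to $S_t$.

The candidate is $\theta(S_{T+1})$. We notice that (1) first grows with the number of earlier violations and then decays geometrically. The decay is what makes the following coupling exact.

**Lemma 1.** The generator can be coupled with a collection $G$ of independent samples, whose cardinality is Poisson with mean $N$, in such a way that $S_{T+1}\subset G$ and
$$\Pr\{\theta(S_{T+1})\ne\theta(G)\}\le\frac{2dL}{T},\qquad \mathbb E|S_{T+1}|\le3dLT.$$

**Proof:** Let $p_t(w):=g(\theta_t,w)\,\pi_{\ell_t(w)}$. Consider an ideal procedure in which $G$ is drawn once. In round $t$, each element $w$ of $G\setminus S_t$ is added to $S_t$ independently with probability $p_t(w)$.

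We claim that, given $S_1,\ldots,S_t$, the collection $G\setminus S_t$ is a Poisson process with intensity
$$N\prod_{k<t}(1-p_k(w))\,\Pr\nolimits_{\mathcal W}(dw).$$
This holds for $t=1$. It passes from $t$ to $t+1$ because independent thinning splits a Poisson process into two independent Poisson processes [16]. For the same reason, the elements added in round $t$ form a Poisson process with intensity $Np_t(w)\prod_{k<t}(1-p_k(w))\Pr_{\mathcal W}(dw)$. Since
$$\prod_{k<t}(1-p_k(w))=\prod_{i<\ell_t(w)}(1-\pi_i),$$
this is the intensity produced by steps (ii) and (iii). Hence $(S_t)$ has the same law in the two procedures, and it suffices to analyze the ideal one.

Condition on $G$ and fix a basis of it. After its first $L$ violations, an element is added with probability $1/L$ at each further violation, and once added it is never violated again. Each element is therefore violated in at most $2L$ rounds in expectation. By Property 1, the expected number of rounds with $\theta_t\ne\theta(G)$ is at most $2dL$. Once $\theta_t=\theta(G)$, the design no longer changes. The first claim follows from Markov's inequality.

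For the second claim, define $\lambda_t(V):=\sum_{w\in V}\sum_{k<t}p_k(w)$ for $V\subset G$. For $H\subset G$ with $|H|\le d$, let $V_H$ be the set of elements of $G$ violated by $\theta(H)$. Since $1-p\le{\rm e}^{-p}$, the sequence
$$\mathbf 1\{V_H\cap S_t=\emptyset\}\,{\rm e}^{\lambda_t(V_H)}$$
is, given $G$, a supermartingale with initial value one.

The set $V_t$ of elements violated by $\theta_t$ is disjoint from $S_t$, and equals $V_H$ for one of at most $(|G|+1)^d$ sets $H$. Thus $\mathbb E[{\rm e}^{\lambda_t(V_t)}\mid G]\le(|G|+1)^d$. Applying Jensen's inequality twice,
$$\mathbb E\lambda_t(V_t)\le d\ln(N+1)\le dL.$$
An element of $V_t$ which is violated for the first time has $p_t(w)=1/(NL)$. Any other element has $p_t(w)\le2\lambda_t(\{w\})$, because $\pi_\ell\le2\pi_{\ell-1}$. The expected number of elements added in round $t$ is therefore at most $1/L+2dL\le3dL$. ∎

### 3.2 Probabilistic validation

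We now use the generator inside an SPV algorithm. Set
$$N=\frac{16d}{\eta},\qquad T=16dL,\qquad M=\Big\lceil\frac{32}{\eta}\ln\frac2\delta\Big\rceil .$$
At each iteration, the generator is run from scratch. If more than $384d^2L^2$ samples would have to be retained, it is interrupted and its current design is taken as the candidate. The candidate is then tested on $M$ fresh samples, and it is returned if at most $\frac34\eta M$ of them are violated.

**Theorem 2.** Let $\eta,\delta\le\frac18$. This algorithm is valid, has memory $(384d^2L^2,1)$, and has sample complexity at most $512d^2/\eta+2M$. If the candidate is instead the solution for $\lceil N\rceil$ fresh samples, the algorithm is valid, has memory $(\lceil N\rceil,1)$, and has sample complexity at most $2\lceil N\rceil+2M$.

**Proof:** The designs $\theta_1,\ldots,\theta_t$ are determined by the stored samples and their arrival times, and validation needs only a count of violations. This gives the memory bounds.

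By Property 1, $\mathbb E\,E(\theta(G))\le\mathbb E[d/(|G|+1)]\le d/N$. Hence $E(\theta(G))>\eta/2$ with probability at most $\frac18$. By Lemma 1, the events $\theta(S_{T+1})\ne\theta(G)$ and $|S_{T+1}|>384d^2L^2$ also have probability at most $\frac18$ each. The candidate thus has probability of violation at most $\eta/2$ with probability at least $\frac58$. The same is true for the second choice of candidate, again by Property 1.

By the multiplicative Chernoff bounds, such a candidate is rejected with probability at most ${\rm e}^{-\eta M/24}\le\frac1{16}$. A candidate with probability of violation above $\eta$ is accepted with probability at most ${\rm e}^{-\eta M/32}\le\delta/2$.

The iterations are independent and identically distributed, and each ends with acceptance with probability at least $\frac58\cdot\frac{15}{16}>\frac12$. Hence $E(\hat\theta)>\eta$ with probability at most $\delta$, and the expected number of iterations is at most two. The generator draws at most $TN/L=256d^2/\eta$ samples in expectation. Wald's identity completes the proof. ∎

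## 4 A family of nested constraints

In this section, we construct the linear inequalities used in both lower bounds. Let $r=\lfloor d/2\rfloor$, so that $r\ge d/3$. We take $J\equiv0$ and
$$\Theta=Z^r,\qquad Z=\{(u,v):0\le u\le1,\ u^2\le v\le1\},$$
with one additional unused coordinate if $d$ is odd. The blocks of $\theta$ are denoted by $z_j=(u_j,v_j)$.

Let $B_1,\ldots,B_r\ge2$ be integers and $B=\max_jB_j$. A *key* is an $r\times r$ array $x$ of digits $x_{j,q}\in\{0,\ldots,B_j-1\}$. We write $x_j^q=(x_{j,1},\ldots,x_{j,q})$.

Starting from $\kappa_1=1/B$, choose each $\kappa_{q+1}>0$ so small that
$$2r\,\varepsilon_q^2\Lambda_q^r\le\frac{\kappa_q^2}{64},\qquad\text{where}\quad\varepsilon_q:=B\kappa_{q+1},\quad\Lambda_q:=\frac8{\kappa_q^2}.\tag{2}$$
In particular, $\varepsilon_q\le\kappa_q/8$. The position of a word $\alpha$ of $q$ digits is $\langle\alpha\rangle:=\sum_{i\le q}\alpha_i\kappa_i\in[0,1]$. Appending digits to such a word moves its position by at most $\varepsilon_q$. Looking at the first digit in which they differ, we see that distinct words of length $q$ are at distance at least $\kappa_q$.

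With each word we associate the affine function
$$\varphi_\alpha(u,v):=v-2\langle\alpha\rangle u+\langle\alpha\rangle^2 .$$
On $Z$ it satisfies $(u-\langle\alpha\rangle)^2\le\varphi_\alpha\le2$, with equality on the left if $v=u^2$.

A *link* is a pair $e=(j,q)\in\{1,\ldots,r\}^2$, where $j$ is its *row* and $q$ is its *chain*. An *implication* of this link is a pair $(\alpha,\beta)$ of words of length $q$, with the source $\alpha$ over the digits of row $j-1$ and the target $\beta$ over the digits of row $j$. It stands for the linear inequality
$$\varphi_\beta(z_j)\le\Lambda_q\,\varphi_\alpha(z_{j-1})+2\varepsilon_q^2.\tag{3}$$
For $j=1$, the source is empty and the first term on the right is omitted. Given a key $x$, the *true implication* of $e$ is $(x_{j-1}^q,x_j^q)$. Finally, the *guess* of a design $\theta$ is the element of $\{0,\ldots,B_r-1\}$ nearest to $u_r/\kappa_1$, with ties broken downwards.

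**Property 2.**

(i) If $j\ge2$ and $|u_{j-1}-\langle\alpha\rangle|\ge\kappa_q/2$, then (3) holds strictly.

(ii) For every key there is a design which strictly satisfies, for each link, the true implication and all the implications whose source is not the true one.

(iii) If the guess of $\theta$ is not $x_{r,1}$, then $\theta$ violates a true implication in each of the $r$ chains.

**Proof:** In (i), the right-hand side of (3) exceeds 2.

For (ii), take $u_j=\langle x_j^r\rangle$ and $v_j=u_j^2$. The left-hand side of a true implication is then at most $\varepsilon_q^2$. If $\alpha\ne x_{j-1}^q$, then $|u_{j-1}-\langle\alpha\rangle|\ge\kappa_q-\varepsilon_q$, and (i) applies.

For (iii), suppose that $\theta$ satisfies all the true implications of chain $q$. Iterating (3) and using (2),
$$(u_r-\langle x_r^q\rangle)^2\le2\varepsilon_q^2\sum_{i<r}\Lambda_q^i\le\frac{\kappa_1^2}{64}.$$
Hence $|u_r-x_{r,1}\kappa_1|\le\kappa_1/8+\varepsilon_1\le\kappa_1/4$, and the guess is $x_{r,1}$. ∎

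The true implication of $(j,q)$ reveals the true sources of the links $(j+1,q')$ only for $q'\le q$. The key can thus be followed along *monotone paths*, that is, sequences of links $(1,q_1),\ldots,(j,q_j)$ with $q_1\ge\cdots\ge q_j$. The number of monotone paths of length $r$ is only
$$\binom{2r-1}{r}\le4^r.\tag{4}$$
By Property 2(iii), each true implication may be given a probability of order $\eta/r$. By (4), the presence of $r$ chains shortens the wait for $r$ consecutive links only by a constant factor. This is the origin of the order $r^2/\eta$.

## 5 Sample complexity for violation-driven algorithms

We first consider a class of algorithms for which this reasoning is easily made rigorous.

**Definition 3 [violation-driven algorithm].** At each step $t$, a violation-driven algorithm chooses a design $\theta_t\in\Theta$. It is shown $w^{(t)}$ if $\theta_t$ violates it, and otherwise learns only that there was no violation. Its memory and computation are unlimited.

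The gradient, ellipsoid and cutting plane iterations mentioned in the introduction have this form. So does the algorithm based on the generator of Section 3, and therefore the next bound is tight.

**Theorem 3.** Let $d\ge2$, $\eta\le1/d$ and $\delta\le\frac18$. There is a problem satisfying Assumption 1, in which each sample imposes at most one linear inequality, for which every valid violation-driven algorithm has sample complexity at least $d^2/(3200\eta)$.

**Proof:** Take $B_j=B$ for all $j$, with $B$ large. Let $\mathcal W$ consist of the implications of all the links and of one void constraint. Given a key, each true implication has probability $p=2\eta/r$, and the remaining probability $1-2r\eta\ge0$ goes to the void constraint. By Property 2, this measure is admissible, and a design with an incorrect guess has $E(\theta)\ge2\eta$.

Suppose that a valid algorithm has sample complexity at most $r^2/(352\eta)$, and let $N=\lfloor r^2/(44\eta)\rfloor$. By Markov's inequality, for every key it stops by step $N$ with a correct guess with probability at least $\frac34$.

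Now draw the key uniformly. The link $e_t$ sampled at step $t$, if any, is independent of the key. Define sets of digit positions $K_0=\emptyset,K_1,K_2,\ldots$ as follows. We say that $e_t=(j,q)$ is open if $j=1$ or $(j-1,q)\in K_{t-1}$. In this case $K_t=K_{t-1}\cup\{(j,1),\ldots,(j,q)\}$, and otherwise $K_t=K_{t-1}$.

Consider a modified run in which links that are not open are always reported as not violated. Given the seed and the sequence $(e_t)$, its design $\theta_t$ depends only on the digits in $K_{t-1}$. If $e_t=(j,q)$ is not open, then $x_{j-1,q}$ is independent of $\theta_t$ and of the other digits. By Property 2(i), at most one value of this digit leads to a violation. Hence the two runs coincide up to step $N$ with probability at least $1-N/B$.

If $(r,1)\notin K_N$, the modified run stops by step $N$ with a correct guess with conditional probability at most $1/B$. On the other hand, $(r,1)\in K_N$ requires the links of a monotone path of length $r$ to be sampled in order. By (4), this has probability at most
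$$4^r\binom Nrp^r\le\Big(\frac{4{\rm e}Np}{r}\Big)^r\le\frac12 .$$
We obtain $\frac34\le\frac12+(N+1)/B$, which is false for large $B$. The claim follows from $r\ge d/3$. ∎

## 6 Sample complexity for algorithms with limited memory

An algorithm that inspects every sample solves the previous example by storing all the non-void constraints. In this section, we hide the true implications among many false ones.

**Theorem 4.** Let $d\ge2$, $\eta,\delta\le\frac18$, $s+1\le2^{-16}d/\eta$, and let $b$ be any positive integer. There is a problem satisfying Assumption 1, with polyhedral constraints, for which every valid algorithm with memory $(s,b)$ has sample complexity at least $2^{-22}d^2/\eta$.

The proof occupies the rest of the section. We set
$$n=\Big\lfloor\frac r{2\eta}\Big\rfloor,\qquad\Delta=\lfloor2^{-13}n\rfloor,\qquad N=\lfloor2^{-14}rn\rfloor .$$
Since $n\ge d/(8\eta)$, we have
$$\frac{s+1+\Delta}{n}\le2^{-12},\qquad 2^{-22}\frac{d^2}{\eta}\le\frac18\cdot2^{-14}rn.\tag{5}$$
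We may assume $N\ge1$, since otherwise the claimed bound is smaller than one.

### 6.1 A random measure

We take $B_r=16$. The integers $B_{r-1},\ldots,B_1$ are chosen later, and we define
$$\rho_j:=\frac1{16\,r^2nB_j^r}.$$
A *table* for a link is a set of implications of that link. An element of $\mathcal W$ consists of one table for each link, and its constraint is the intersection of all the inequalities in these tables. The measure on $\mathcal W$ is constructed at random as follows.

(i) Draw a uniform key $x$ and, for each link $e$, an independent uniform *tag* $a^*_e\in\{1,\ldots,n\}$.

(ii) For each link $e=(j,q)$, form $n$ tables $R_{e,1},\ldots,R_{e,n}$. Each table contains each implication independently with probability $\rho_j$.

(iii) Add the true implication of $e$ to the table $R_{e,a^*_e}$.

Given the tables, the sample $w^{(t)}$ is $(R_{e,a_e(t)})_e$, where the indices $a_e(t)$ are independent and uniform in $\{1,\ldots,n\}$.

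**Property 3.** The measure is admissible with probability at least $\frac{15}{16}$. Every design with an incorrect guess has $E(\theta)>\eta$.

**Proof:** The probability that step (ii) produces some implication with a true source is at most $\sum_jrnB_j^r\rho_j=\frac1{16}$. Otherwise, Property 2(ii) gives admissibility.

A design with an incorrect guess violates the true implications of $r$ distinct links. Hence
$$E(\theta)\ge1-(1-1/n)^r\ge1-{\rm e}^{-2\eta}>\eta.$$
∎

### 6.2 The information available to the algorithm

We fix an algorithm with memory $(s,b)$, and we condition on its seed and on all the indices $a_e(t)$. These are independent of the key, the tags and the tables.

The *trace symbol* $\tau_t$ consists of the bits written at step $t$, the storage decision and, if the algorithm stops, the guess of the returned design. After stopping, the algorithm stores nothing and emits blank symbols. The number of possible symbols is bounded by some $K$ which depends only on $s$ and $b$. The prefix $\tau_{<t}$ determines the set $I_t$ of arrival times of the samples in the window at step $t$.

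Given a trace and the tags, we use the following terminology.

- The table $R_{e,a}$ is *visible* at step $t$ if $a=a_e(i)$ for some $i\in I_t$.
- The link $e$ is *held* at step $t$ if $R_{e,a_e^*}$ is visible.
- The digit $x_{j,q}$ is *visible* at step $t$ if all the links of some monotone path $(1,q_1),\ldots,(j,q_j)$ with $q_j\ge q$ are held at that step.

A visible digit can be found by following the implications from the first row. The next lemma shows that the record cannot replace the simultaneous presence of these implications in a window.

**Lemma 2.** For every $\zeta>0$, the integers $B_{r-1},\ldots,B_1$ can be chosen, depending only on $r,n,N,\zeta$, so that the following holds. Fix the tags $a^*$ and a trace $\tau$ of length $m\le N$.

(i) Let $e=(j,q)$ with $j\ge2$, and suppose that $x_{j-1,q}$ is visible at none of the steps $1,\ldots,m$. Then $\Pr\{\tau\mid a^*\}$ is within $\zeta$ of a number which does not depend on $a_e^*$.

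(ii) Suppose that $x_{r,1}$ is visible at none of the steps $1,\ldots,m$. Then, for every digit value $y$,
$$\Pr\{\tau,\ x_{r,1}=y\mid a^*\}\le\tfrac1{16}\Pr\{\tau\mid a^*\}+\zeta .$$

The proof is given in the appendix. We notice that the hypothesis in (i) involves only the tags of the rows before $j$.

### 6.3 Proof of Theorem 4

For each link we define an opening time $o(e)$ and a passage time $\sigma(e)$ by
$$o(1,q)=1,\qquad o(j,q)=\min_{q'\ge q}\sigma(j-1,q'),$$
$$\sigma(e)=\min\{t:\ o(e)\le t\le N,\ e\text{ is held at step }t\},$$
with $\min\emptyset=\infty$. If a monotone path is held at step $t\le N$, then by induction all its links have passage time at most $t$. Consequently:

- $x_{j-1,q}$ is not visible at any step $t\le N$ before $o(j,q)$;
- $x_{r,1}$ is not visible up to step $N$, unless the event $A:=\{\min_q\sigma(r,q)\le N\}$ occurs.

We first bound $\Pr(A)$. A link with $o(e)=t\le N$ is called *fast* if
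$$a_e^*\in\big\{a_e(i):\ i\in I_t\cup\{t+1,\ldots,t+\Delta\}\big\}.\tag{6}$$
By (5), the set in (6) contains at most a fraction $2^{-12}$ of the possible tags. A link that is opened and is not fast has $\sigma(e)-o(e)\ge\Delta+1>2^{-13}n$.

On $A$, tracing back the minima in the definition of $o$ gives a monotone path $e_1,\ldots,e_r$ with $o(e_{j+1})=\sigma(e_j)$ and $\sigma(e_r)\le N$. The differences $\sigma(e_j)-o(e_j)$ add up to less than $N$. Therefore at least $r/2$ links of this path are fast.

Fix a monotone path $e_1,\ldots,e_r$ and a set of rows $U$. Let $A_0$ be the sure event, and let $A_j$ be the event that
$$o(e_1)\le\cdots\le o(e_j)\le N\quad\text{and}\quad e_i\text{ is fast for all }i\in U,\ i\le j .$$
We claim that, for $j\in U$,
$$\Pr(A_j)\le2^{-12}\Pr(A_{j-1})+2NK^N\zeta.\tag{7}$$
For $j=1$ this is immediate, since the set in (6) is then fixed.

Let $j\ge2$. The event $A_{j-1}\cap\{o(e_{j-1})\le o(e_j)=t\}$ is determined by $\tau_{<t}$ and by the tags of the rows before $j$. Indeed, these data determine which links of those rows are held at the steps up to and including $t$.

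Fix $t\le N$, $\tau_{<t}$ and all the tags except $a^*_{e_j}$, in such a way that this event occurs. The set in (6) is then fixed. By Lemma 2(i), the $n$ values of $\Pr\{\tau_{<t}\mid a^*\}$ obtained by varying $a^*_{e_j}$ differ by at most $2\zeta$. Thus
$$\frac1n\sum_{a^*_{e_j}\text{ satisfying (6)}}\Pr\{\tau_{<t}\mid a^*\}\ \le\ \frac{2^{-12}}n\sum_{a^*_{e_j}}\Pr\{\tau_{<t}\mid a^*\}+2\zeta .$$
Summing over the at most $NK^N$ pairs $(t,\tau_{<t})$ and averaging over the other tags proves (7).

For $j\notin U$ we simply use $A_j\subset A_{j-1}$. A union bound over the paths and over the sets $U$ with $|U|\ge r/2$ now gives
$$\Pr(A)\le4^r2^r\big(2^{-6r}+2rNK^N\zeta\big)\le\tfrac18+2r8^rNK^N\zeta .$$

The event $A$ and the guess are determined by the tags and the trace of length $N$. Applying Lemma 2(ii) to each trace for which $A$ fails, we find that the algorithm stops by step $N$ with a correct guess with probability at most
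$$\tfrac18+\tfrac1{16}+(2r8^rN+1)K^N\zeta .$$
We choose $\zeta$ so that this is at most $\frac14$. This choice, and hence the problem, depends only on $d,\eta,s,b$. The bound remains true after averaging over the seed and the indices.

Suppose finally that the algorithm is valid and has sample complexity less than $2^{-22}d^2/\eta$. By (5), Markov's inequality and Property 3, for every admissible measure of our family it stops by step $N$ with a correct guess with probability at least $1-\delta-\frac18\ge\frac34$. Averaging over the measure gives at least $\frac{15}{16}\cdot\frac34>\frac14$, a contradiction. ∎

## 7 Comparison with other schemes

*Sequential methods.* The bounds for the methods in [8], [20], [21] depend on the ratio between the radii of an enclosing ball and of a robustly feasible ball. Theorem 2 has no such dependence, and it covers optimization as well as feasibility. Theorem 3 shows that no choice of update rule or validation schedule gives a universal bound below order $d^2/\eta$ for violation-driven methods.

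*Small scenario programs with validation.* Repetitive scenario design [5] validates the solutions of independent programs of reduced size. For fully supported problems, the exact distribution in [9] shows that a program with a small constant times $d/\eta$ samples meets the accuracy with probability exponentially small in $d$. The generator of Section 3 avoids this by selecting the samples that it retains. The method in [10] does obtain a small sample size with small memory. It relies on an epigraph structure, in which feasibility can always be restored by raising the cost, and it does not guarantee $J(\hat\theta)\le J^*$.

*Streaming linear programming.* The algorithms in [3], [12] make several passes over a fixed list of constraints, and those in [3] are also based on [13]. In our setting a sample cannot be read twice, and Lemma 1 supplies the missing step. The lower bounds in [3], [12] concern exact solutions in dimension two, with constraints in adversarial order. Theorem 4 concerns the dependence on the dimension, for independent samples and probabilistic solutions.

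*Other memory lower bounds.* The trade-offs in [17], [18], [23], [24] concern memories of up to about $d^2$ bits, for regression or for optimization with a first-order or separation oracle. The obstruction found here persists up to order $d/\eta$ stored samples, which may be arbitrarily larger than any polynomial in $d$.

We also point out the limits of the results. The constants have not been optimized. The hard problems are extremely ill-conditioned, and in Theorem 4 each sample contains a very large number of inequalities, which depends on $b$. Some dependence of this kind is necessary, since samples described by $b$ bits could simply be copied into the record. The lower bounds therefore rule out universal guarantees of the scenario type, and leave room for better bounds on well-conditioned or structured classes.

## 8 Conclusions

In this paper, we have derived the sample complexity of uncertain convex design with limited memory. It is of order $(d^2+\ln\frac1\delta)/\eta$ for every memory between order $d^2\ln^2(d/\eta)$ and a small multiple of $d/\eta$, and of order $(d+\ln\frac1\delta)/\eta$ once $16d/\eta$ samples can be stored. In the first range, the optimum is attained by an SPV algorithm which solves only small convex programs.

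Two questions remain open. The first is whether the quadratic sample complexity can be attained with a memory nearly linear in $d$. The second is whether Theorem 4, and not only Theorem 3, holds when each sample is a single linear inequality.

## References

[1] T. Alamo, R. Tempo, A. Luque and D.R. Ramirez. Randomized methods for design of uncertain systems: sample complexity and sequential algorithms. *Automatica*, 52, 2015.

[2] F. Ameur, P. Fischer, K.-U. Höffgen and F. Meyer auf der Heide. Trial and error: a new approach to space-bounded learning. *Acta Informatica*, 33, 1996.

[3] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *Proc. PODS*, 2019.

[4] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. System Sci.*, 45, 1992.

[5] G.C. Calafiore. Repetitive scenario design. *IEEE Trans. Automat. Control*, 62, 2017.

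[6] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[7] G.C. Calafiore and M.C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102, 2005.

[8] G.C. Calafiore and F. Dabbene. A probabilistic analytic center cutting plane method for feasibility of uncertain LMIs. *Automatica*, 43, 2007.

[9] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19, 2008.

[10] A. Carè, S. Garatti and M.C. Campi. FAST: fast algorithm for the scenario technique. *Oper. Res.*, 62, 2014.

[11] M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan and Q.-G. Wang. Sequential randomized algorithms for convex optimization in the presence of uncertainty. *IEEE Trans. Automat. Control*, 61, 2016.

[12] T.M. Chan and E.Y. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.*, 37, 2007.

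[13] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

[14] S. Floyd. Space-bounded learning and the Vapnik–Chervonenkis dimension. *Proc. COLT*, 1989.

[15] B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Ann. of Math.*, 167, 2008.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *Proc. COLT*, 2022.

[18] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

[19] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.

[20] Y. Oishi. Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities. *Automatica*, 43, 2007.

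[21] B.T. Polyak and R. Tempo. Probabilistic robust design with linear quadratic regulators. *Systems Control Lett.*, 43, 2001.

[22] R.E. Schapire. The strength of weak learnability. *Mach. Learn.*, 5, 1990.

[23] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *Proc. STOC*, 2019.

[24] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

[25] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. and Comput.*, 82, 1989.

## Appendix: Auxiliary proofs and properties

**Proof of Lemma 2:** Let $Y=(Y_i)$ be the family of all the digits and all the tables, as they are after step (ii) of Section 6.1. These variables are independent, and $\mathbb E$ denotes expectation under their law. For $e=(j,q)$, define
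$$\nu_e(Y):=\rho_j^{-1}\,\mathbf 1\{(x_{j-1}^q,x_j^q)\in R_{e,a_e^*}\}.$$
Given the tags, the law after step (iii) has density $\prod_e\nu_e$.

Let $F_t(Y)$ be the indicator that the algorithm emits $\tau_t$ when it is given the history $\tau_{<t}$ and the samples with arrival times in $I_t$. This function depends only on the tables visible at step $t$, and it does not depend on the tags. We have
$$\Pr\{\tau\mid a^*\}=\mathbb E\Big[\prod_{t\le m}F_t\prod_e\nu_e\Big].$$

In case (i), let $\psi=\nu_e-1$ for the given link, and let $\mathcal E$ be the set of all the other links. In case (ii), let $\psi=\mathbf 1\{x_{r,1}=y\}-\frac1{16}$, and let $\mathcal E$ be the set of all links. In both cases it suffices to prove $|Q_0|\le\zeta$, where
$$Q_0:=\mathbb E\Big[\psi\prod_{t\le m}F_t\prod_{f\in\mathcal E}\nu_f\Big].$$
Indeed, in case (i) the number $\mathbb E[\prod_tF_t\prod_{f\in\mathcal E}\nu_f]$ does not depend on $a^*_e$.

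*Independent copies.* For each variable $Y_i$, let $P_i\subset\{1,\ldots,m\}$ be the set of steps at which it is not visible. Take an independent copy $Y_i^{(\omega)}$ for each $\omega\subset P_i$. For $\omega\subset\{1,\ldots,m\}$, define
$$Y^\omega:=\big(Y_i^{(\omega\cap P_i)}\big)_i .$$
For a link $f$, let $P_f$ be the union of the sets $P_i$ over the variables that appear in $\nu_f$.

Let $C_j$ be the event that two distinct copies of some digit of row $j$ take the same value. These events are independent, and $\Pr(C_j)\le r4^N/B_j$. We set $C_0=\emptyset$.

We claim that, for $f=(j,q)$ and outside $C_{j-1}$, the factors $\nu_f(Y^\omega)$ with $\omega\subset P_f$ test pairwise distinct table entries. To see this, take a step $t\in P_f$ that belongs to exactly one of $\omega$ and $\omega'$. If $f$ is not held at step $t$, the two factors use different copies of the table. If $f$ is held, then $j\ge2$ and $x_{j-1,q}$ is not visible at step $t$. Otherwise, appending $f$ to a held monotone path would make all the variables of $\nu_f$ visible, contrary to $t\in P_f$. The two factors then use different copies of $x_{j-1,q}$, and so their sources differ outside $C_{j-1}$. This proves the claim.

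Different links use different tables. Given all the copies of the digits, the factors of different rows are therefore independent. Outside $C_{j-1}$, the factors of row $j$ are also independent of each other, with mean one. In any case there are at most $r2^N$ of them, and each of $\nu_f$ and $|\nu_f-1|$ is at most $\rho_j^{-1}$. Define
$$D_j:=\rho_j^{-r2^N},\qquad\Gamma:=\prod_{j=2}^r\big(1+D_j\mathbf 1_{C_{j-1}}\big),$$
so that
$$\mathbb E\,\Gamma\le\prod_{j=2}^r\Big(1+\frac{r4^ND_j}{B_{j-1}}\Big)=:1+\gamma .$$
Since $D_j$ depends on $B_j$ but not on $B_{j-1}$, we can choose $B_{r-1},\ldots,B_1$ in this order so that $\gamma\le1$ and $2\gamma^{2^{-N}}\le\zeta$.

Any product of factors $\nu_f(Y^\omega)$, taken over distinct pairs $(f,\omega)$ with $\omega\subset P_f$, has conditional expectation at most $\Gamma$ given the digits. Its expectation is thus at most 2.

*Elimination of the trace.* Write $[k]=\{1,\ldots,k\}$ and, for $0\le k\le m$, define
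$$Q_k:=\mathbb E\Bigg[\prod_{\omega\subset[k]}\Big(\psi(Y^\omega)\prod_{t>k}F_t(Y^\omega)\Big)\prod_{f\in\mathcal E}\ \prod_{\omega\subset[k]\cap P_f}\nu_f(Y^\omega)\Bigg].$$
Split the copies that occur in $Q_{k-1}$ into $X$, the copies of variables visible at step $k$, and $X'$, the remaining ones. Both
$$F:=\prod_{\omega\subset[k-1]}F_k(Y^\omega)\qquad\text{and}\qquad W:=\prod_{f\in\mathcal E:\,k\notin P_f}\ \prod_{\omega\subset[k-1]\cap P_f}\nu_f(Y^\omega)$$
depend only on $X$. If $\Phi(X,X')$ is the product of the other factors, then $Q_{k-1}=\mathbb E_X[F\,W\,\mathbb E_{X'}\Phi]$. Since $0\le F\le1$ and $W\ge0$, the Cauchy–Schwarz inequality gives
$$Q_{k-1}^2\le\mathbb E[W]\cdot\mathbb E_X\big[W(\mathbb E_{X'}\Phi)^2\big]\le2Q_k .$$
In the last step, the square is written using a second independent copy of $X'$, indexed by the sets $\omega$ that contain $k$. By iteration, $|Q_0|\le2|Q_m|^{2^{-m}}$.

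*Evaluation of $Q_m$.* No function $F_t$ occurs in $Q_m$.

In case (i), the hypothesis gives $P_e=[m]$. By the claim above, outside $C_{j-1}$ the $2^m$ centered factors $\psi(Y^\omega)$ test distinct entries of tables that no other factor uses. The conditional expectation given the digits then vanishes. On $C_{j-1}$, its absolute value is at most $D_j\prod_{i\ne j}(1+D_i\mathbf 1_{C_{i-1}})\le\Gamma-1$. Hence $|Q_m|\le\gamma$.

In case (ii), the product $\prod_\omega\psi(Y^\omega)$ depends only on the digits and is bounded by one in absolute value. It has mean zero, because it involves $2^m$ independent copies of $x_{r,1}$. Given the digits, the conditional expectation of the product of the remaining factors differs from one by at most $\Gamma-1$. Again $|Q_m|\le\gamma$.

In both cases $|Q_0|\le2\gamma^{2^{-N}}\le\zeta$. ∎

The last property adapts the standard lower bounds of learning theory [25] to the expected sample size.

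**Property 4.** Let $\eta,\delta\le\frac18$. There is a problem satisfying Assumption 1 for which every valid algorithm, with unlimited memory, has sample complexity
$$\bar N\ge\max\Big\{\frac d{32\eta},\ \frac1{18\eta}\ln\frac1\delta\Big\}.$$

**Proof:** Let $\Theta=[0,1]^d$ and $J\equiv0$. The constraints are $\theta_i\le\frac13$ and $\theta_i\ge\frac23$, for $i=1,\ldots,d$, together with a void one.

For each $i$, select one of the two constraints by a fair coin and give it probability $8\eta/d$. If $\bar N\le d/(32\eta)$, the expected number of non-void samples drawn is at most $d/4$. With probability at least $\frac12$, at least $d/2$ coordinates are then never observed. Their coins are independent of the output, which therefore violates at least half of the corresponding constraints with conditional probability at least $\frac12$. Thus $E(\hat\theta)\ge2\eta$ with probability at least $\frac14>\delta$, a contradiction.

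Next, when all the samples are void, the algorithm stops within $2\bar N$ steps with probability at least $\frac12$. For one of the two constraints on $\theta_1$, it does so and violates that constraint with probability at least $\frac14$. Give this constraint probability $2\eta$, and the void one the rest. Validity requires $\delta\ge\frac14(1-2\eta)^{2\bar N}$. Since $-\ln(1-2\eta)\le3\eta$ and $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$, the second bound follows. ∎
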